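# The Price of Removing the Slack Variable: Sharp Pole Counts for System Level Synthesis with Simple Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simple pole approximation (SPA) makes system level synthesis finite dimensional while keeping its affine constraint exact, whereas the finite impulse response method relaxes that constraint with a slack variable. We determine how many poles exactness costs. Consider suitably normalized state feedback problems with $n$ states, $\|A\|\le a$, and an optimal impulse response bounded by $M\rho^k$, where $\rho<1<a$ and $M$ is a sufficiently large constant. With a slack variable, $O(\log(2/\epsilon))$ poles give relative error $\epsilon$. For SPA, the worst case number is
$$\frac{\log a}{\log(a/\rho)}\,n+O\Big(\log\frac{2n}{\epsilon}\Big),$$
even when the poles are chosen with full knowledge of the problem. With fewer poles than the leading term, SPA can be infeasible for a controllable plant and arbitrarily suboptimal for a stable one. The matching upper bound rests on a new certificate, valid also for unstable plants, that is governed by a Bode-type integral of the open-loop gain.

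## I. Introduction

Fisher, Hug, and Dörfler [1], [2] proposed simple pole approximation (SPA) as a way to solve the infinite dimensional programs of system level synthesis (SLS) [3], [4]. The earlier approach restricts the closed-loop responses to finite impulse responses, and is called deadbeat control (DBC) in [2]. DBC needs a slack variable in the SLS constraint. SPA instead admits the plant poles into the state response and imposes the constraint exactly. According to [2], this makes the design feasible for every stabilizable plant, avoids the suboptimality caused by the slack, and requires few poles. The accompanying certificate bounds the relative error by $\hat K D(\mathcal P)$, where $D(\mathcal P)$ is the covering radius of the pole selection and $\hat K$ depends on the problem.

The DBC certificate has a property that this one lacks: once the optimal response decays at a given rate, the required horizon does not grow with the size of the plant. This matters because SLS is intended for large systems. It is natural to ask whether a better analysis, or a better pole selection, would give SPA the same property.

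This work shows that neither can, and finds the best that is possible. Suppose that $\|A\|\le a$ and that the optimal response decays like $\rho^k$, with the normalizations of Section II. Then the worst case number of poles is $\alpha n$ up to a logarithmic term, where
$$\alpha=\frac{\log a}{\log(a/\rho)}.\tag{1}$$
The lower bound holds for stable plants whose optimal controller is static and has simple closed-loop poles. It persists when all plant poles are added to the selection free of charge. The upper bound holds for stable and unstable plants alike. Under the same assumptions, a covering radius of order $p^{-1/2}$ is the threshold for a uniform guarantee, where $p$ is the number of inputs. Restoring a slack variable removes the dependence on dimension.

The closest earlier results are the following.

- Feasibility of exact finite impulse response constraints is studied in [5], and SPA is extended to continuous time in [6].
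- Zhou and Matias [7] give guarantees for distributed LQR that are uniform in network size. For an exact SLS constraint they add a uniform deadbeat assumption. Our lower bound shows that uniform decay alone does not suffice for exact designs, even without locality constraints and with arbitrary poles.
- It is classical that the controllability index limits the closed-loop minimal polynomial [8]. Long chains also underlie hardness results in learning [9], and weighted shifts are standard examples of transient growth [10]. Our example combines these ingredients.
- Geometric approximation rates through Blaschke products go back to Walsh [11], [12], and adapting poles to a weight is a standard idea in potential theory [13]. The use of singular values to bound the mean logarithm of a resolvent follows Nevanlinna [14].

To our knowledge, the pole count (1) and the Bode integral certificate are new.

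Section II sets up the problem and Section III reviews the two approximations. Section IV states the results, Section V constructs the example, Section VI contains the proofs, and Section VII concludes.

## II. Preliminaries

### A. Notation

Let $\mathbb D$ be the open unit disk, $\mathbb T_r$ the circle $|z|=r$, and $\langle f\rangle_r$ the mean of $f$ over $\mathbb T_r$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. Singular values are written $s_1\ge s_2\ge\cdots$ and padded with zeros. Let $\log^+x=\log\max\{1,x\}$. A function on a circle is *real* if its Laurent coefficients are real.

### B. Problem Setup

As in [2], consider
$$x(k+1)=Ax(k)+Bu(k)+\hat Bw(k),\qquad y(k)=Cx(k)+Du(k),$$
with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^p$. Let $\sigma$ be the set of eigenvalues of $A$, and let $\mathcal Z=[\,zI-A\ \ {-B}\,]$. A stacked response $\Phi=[\Phi_x;\Phi_u]$ is *achievable* if
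$$\mathcal Z\Phi=I,\qquad \Phi\in\tfrac1z\mathcal{RH}_\infty .$$
Write $\Phi=\sum_{k\ge0}\Phi_kz^{-k-1}$ with $\Phi_k=[X_k;U_k]$. The affine constraint then reads
$$X_0=I,\qquad X_{k+1}=AX_k+BU_k.\tag{2}$$

For a fixed $\lambda\in[0,\infty)$ and a stable $T_{\rm desired}$, the cost is
$$J(\Phi)=\big\|[C\ D]\Phi\hat B-T_{\rm desired}\big\|_{\mathcal H_2}+\lambda\big\|[C\ D]\Phi\hat B-T_{\rm desired}\big\|_{\mathcal H_\infty}.$$
Its infimum over achievable responses is $J^*$. By the triangle inequality,
$$|J(\Phi)-J(\Phi')|\le L\|\Phi-\Phi'\|_{\mathcal H_\infty},\qquad L=\|[C\ D]\|\,(\|\hat B\|_F+\lambda\|\hat B\|).\tag{3}$$

Fix $a>1$, $\rho\in(0,1)$, and $M\ge1$. We use the following assumptions.

*(B1) $\|A\|\le a$ and $\|B\|\le1$.*

*(B2) There is an optimal achievable $\Phi^*$ with $\|\Phi^*_k\|\le M\rho^k$ for all $k\ge0$.*

*(B3) $0<L\le MJ^*$.*

Assumption B2 is a quantitative form of Assumption A6 in [2]. It gives
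$$\|\Phi^*(z)\|\le \frac{M}{|z|-\rho},\qquad |z|>\rho.\tag{4}$$
Assumption B3 only converts absolute errors into relative ones. It holds automatically if $y=[x;u]$, $T_{\rm desired}=0$, and $\hat B\ne0$.

## III. Review of the Two Approximations

### A. Finite Impulse Response Approximation

DBC [4] searches over responses $\hat\Phi$ of length $T$ with $\mathcal Z\hat\Phi=I+Vz^{-T}$ and $\|V\|<1$. The realized response is $\hat\Phi(I+Vz^{-T})^{-1}$. If $\hat B=I$ and $T_{\rm desired}=0$, its cost is at most the quasi-convex function
$$J(\hat\Phi)/(1-\|V\|).\tag{5}$$
By (2), truncating $\Phi^*$ gives
$$\mathcal Z\sum\nolimits_{k<T}\Phi_k^*z^{-k-1}=I-X_T^*z^{-T}.\tag{6}$$
Under B2 and B3, the resulting design has relative error $O(\rho^T)$ for large $T$, uniformly in $n$ and $p$.

### B. Simple Pole Approximation

A *pole selection* is a finite set $\mathcal P\subset\mathbb D$ closed under conjugation. SPA minimizes $J$ over achievable responses with
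$$\Phi_u(z)=\sum\nolimits_{q\in\mathcal P}\frac{H_q}{z-q}.\tag{7}$$
The state response $\Phi_x=(zI-A)^{-1}(I+B\Phi_u)$ then automatically has the form prescribed in [2, Eq. (6)]. Let $J(\mathcal P)$ be the optimal value, with $J(\mathcal P)=\infty$ in case of infeasibility. Define
$$J_N=\inf_{|\mathcal P|\le N}J(\mathcal P),\qquad D(\mathcal P)=\sup_{z\in\mathbb D}\min_{q\in\mathcal P}|z-q|.$$
Thus $J_N$ accounts for every way of choosing $N$ poles, including any use of prior knowledge.

## IV. Main Results

### A. Lower Bound

Let $\alpha$ be given by (1), and let $M_0=\max\{\sqrt{1+a^2},(1-\alpha)^{-1/2}\}$.

**Theorem 1** (Failure Below the Threshold). *Let $M\ge M_0$ and $1\le N<\alpha n$. Each statement below holds for some problem satisfying B1–B3 with $n$ states and $n-N$ inputs. In each case the plant is controllable, $\hat B=I$, $T_{\rm desired}=0$, and $\Phi^*$ comes from a static gain and has only simple poles.*

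*(a) $J_N=\infty$.*

*(b) The plant poles lie in $[0,\rho]$, and*
$$\frac{J_N}{J^*}\ge\frac{1-\rho}{2a(1+M_0)(1+\lambda)\,n}\Big(\frac a\rho\Big)^{\alpha n-N}.$$

*(c) For any $R$ prescribed in advance, the plant is stable and $J(\mathcal P)\ge RJ^*$ whenever $|\mathcal P\setminus\sigma|\le N$.*

Part (a) shows that the feasibility statement in [2] needs a lower bound on the number of poles. Parts (b) and (c) do not contradict convergence for a fixed stable plant. They show that $\hat K$ cannot be bounded in terms of $(a,\rho,M)$, whichever poles are used. Part (c) covers the recommendation in [2] to include $\sigma$ in $\mathcal P$.

### B. Matching Suboptimality Bounds

Define
$$W(z)=\begin{bmatrix}(zI-A)^{-1}B\\ I\end{bmatrix},\qquad \mathcal B(r)=\big\langle\log\|W\|\big\rangle_r .$$
We call
$$\mathcal B=\mathcal B(1)=\frac1{4\pi}\int_0^{2\pi}\log\big(1+\|(e^{i\theta}I-A)^{-1}B\|^2\big)\,d\theta$$
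the *Bode integral* of the plant. It is finite even if the plant has poles on the unit circle.

**Theorem 2** (Bode Integral Certificate). *Suppose B2 holds, let $N\ge1$, and set*
$$\varepsilon_N=\frac{4000\,M^2(n+N)^2}{\rho(1-\rho)^2}\;e^{\mathcal B}\rho^{N}.$$
*If $\varepsilon_N\le1$, then $J_N\le J^*+L\varepsilon_N$. In particular, SPA is feasible with some selection of at most $N$ poles.*

Thus about $\mathcal B/\log(1/\rho)$ poles pay for exactness, and the remaining ones reduce the error at the rate of DBC. The next theorem is the main result.

**Theorem 3** (Sharp Pole Count). *Let $M\ge M_0$ and $\epsilon\in(0,1]$. Let $N^*(n,\epsilon)$ be the least positive integer $N$ such that $J_N\le(1+\epsilon)J^*$ for every problem with $n$ states satisfying B1–B3. There is a constant $c=c(a,\rho,M)$ such that*
$$\alpha n\;\le\;N^*(n,\epsilon)\;\le\;\alpha n+c\log(2n/\epsilon).$$
*The same bounds hold if only stable plants are admitted and the plant poles are not counted.*

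The poles in Theorems 2 and 3 are adapted to the plant. For selections that simply fill the disk, such as the Archimedes spiral of [1], we have the following.

**Theorem 4** (Critical Covering Radius). *There are $c_1,c_2>0$, depending only on $\rho$ and $M$, such that B1–B3 and $D(\mathcal P)\le c_1/\sqrt p$ imply*
$$\frac{J(\mathcal P)-J^*}{J^*}\le\exp\Big(-\frac{c_2}{D(\mathcal P)^2}\Big).$$
*Conversely, if $M\ge M_0$, there is $c_3=c_3(a,\rho)$ such that for all large $n$ the failures in Theorem 1(a) and (c) occur for a selection with $D(\mathcal P)\le c_3/\sqrt p$.*

In particular, $O(p+\log(1/\epsilon))$ evenly spread poles suffice under B1–B3. The plants in Theorem 1 must therefore have many inputs.

### C. Restoring the Slack Variable

The growth with $n$ is caused by exactness and not by the use of simple poles. The following adaptation of the truncation argument in [4] makes this precise.

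**Proposition 1** (SPA with Slack). *Suppose B2 holds. For a selection $\mathcal P$, let*
$$b(z)=\prod_{q\in\mathcal P}\frac{z-q}{1-\bar qz},\qquad \beta=\max_{|z|=(1+\rho)/2}|b(z)|.$$
*There is $c=c(\rho,M)$ with the following property. If $c\beta\le1$, there are a real $\hat\Phi=\sum_{q\in\mathcal P}\hat H_q/(z-q)$ and a real $V$ with $\|V\|\le c\beta/2$ such that $\mathcal Z\hat\Phi=I+V/b$. Both $\hat\Phi$ and the achievable response $\hat\Phi(I+V/b)^{-1}$ are within $c\beta$ of $\Phi^*$ in $\mathcal H_\infty$.*

For poles in a fixed compact subset of $\mathbb D$, the number $\beta$ decays geometrically in $|\mathcal P|$. Under B2 and B3, $O(\log(2/\epsilon))$ such poles therefore suffice in every dimension.

## V. Example

Let $1\le N<n$, $m=n-N$, and $\gamma\in[0,1]$. With the convention $x_0=x_n$, define the weighted cyclic shift
$$(Sx)_i=\begin{cases}\rho\,x_{i-1},&1\le i\le N,\\ a\,x_{i-1},&N<i<n,\\ \gamma a\,x_{n-1},&i=n.\end{cases}$$
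For $t\in[0,1)$, let
$$A=(1-t)S+t\rho\,\mathrm{diag}\big(\tfrac1N,\tfrac2N,\dots,\tfrac NN,0,\dots,0\big),\qquad B=[e_{N+1}\ \cdots\ e_n],\tag{8}$$
where $e_i$ are the coordinate vectors. Take $C=B^\top$, $D=0$, $\hat B=I$, and $T_{\rm desired}=0$.

This is a ring of $N$ unactuated nodes that attenuate, followed by $m$ actuated nodes that amplify. The parameter $t$ serves only to make the optimal poles simple.

Since $X_0=I$, every achievable response has $J\ge\sqrt m+\lambda$. The static gain $K^*=-B^\top A$ gives the closed-loop matrix $A_c=(I-BB^\top)A$ and $B^\top\Phi_x=B^\top/z$. It is therefore optimal, and
$$J^*=\sqrt m+\lambda,\qquad \|A\|\le a,\qquad\|A_c\|\le\rho,\qquad\|\Phi^*_k\|\le\sqrt{1+a^2}\,\rho^k.\tag{9}$$
By (5) and (6), DBC with horizon $T$ achieves a cost of at most $J^*/(1-\rho^T)$.

A disturbance takes $N$ steps to cross the attenuating nodes. An input response with only $N$ poles cannot wait that long before acting, and whatever it fails to cancel is then amplified. With a slack variable, the same remainder is treated as a new disturbance and rejected by feedback.

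For instance, take $a=2$, $\rho=1/2$, $n=100$, $N=25$, and $\gamma=t=0$. The plant is nilpotent, $\|\Phi_x^*\|_{\mathcal H_2}<10.5$, and DBC with $T=7$ is within $0.8\%$ of optimal. By Lemma 1 below, every SPA design with 25 poles has
$$\|\Phi_x\|_{\mathcal H_2}\ge 2^{49}/\sqrt{26}>10^{14}.$$
As this bounds $\Phi_x$ itself, the failure persists for the LQR output $y=[x;u]$.

## VI. Proofs

### A. Proof of the Lower Bound

The idea is to apply a filter that annihilates the input. What remains of the state is an open-loop trajectory, and the controller cannot make its initial value small.

**Lemma 1.** *Let $N<n$, and let $v\in\mathbb R^n$ satisfy $v^\top A^kB=0$ for $0\le k<N$. Suppose that the matrix with rows $v^\top A^k$, $0\le k\le N$, has smallest singular value $\kappa>0$. Let $\Phi$ be achievable and satisfy (7) with $\mathcal P=\mathcal P_1\cup\mathcal P_2$ and $|\mathcal P_1|\le N$.*

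*(a) If $\mathcal P_2=\emptyset$, then $A$ has an eigenvalue in $\mathbb D$.*

*(b) Suppose $A$ is stable. Let $\Sigma=\sum_{k\ge0}(A^k)^\top A^k$, $\omega=(v^\top\Sigma^{-1}v)^{1/2}$, and $\beta=\prod_{q\in\mathcal P_2}|q|$. Then*
$$\|\Phi_x\|_{\mathcal H_2}\ge\frac{\beta\kappa}{\sqrt{N+1}\,\big(\omega+\sqrt{1-\beta^2}\big)}.\tag{10}$$

*Proof of Lemma 1.* Choose $f(z)=\sum_{j=0}^Nf_jz^j$ vanishing on $\mathcal P_1$ with $\sum|f_j|^2=1$. Let
$$b(z)=\prod_{q\in\mathcal P_2}\frac{z-q}{1-\bar qz}=\sum_{j\ge0}b_jz^j.$$
Then $|b_0|=\beta$ and $\sum|b_j|^2=1$. Define
$$Y_k=\sum\nolimits_jf_jX_{k+j},\qquad Z_k=\sum\nolimits_jb_jY_{k+j}.$$
Write $\|Y\|_{\ell_2}^2=\sum_{k\ge0}\|Y_k\|_F^2$. Since $|b|=1$ and $|f|\le\sqrt{N+1}$ on $\mathbb T_1$,
$$\|Z\|_{\ell_2}\le\|Y\|_{\ell_2}\le\sqrt{N+1}\,\|\Phi_x\|_{\mathcal H_2}.\tag{11}$$

The same two filters send $U_k=\sum_qH_qq^k$ to $\sum_qH_qf(q)b(q)q^k=0$. Hence (2) gives $Z_k=A^kZ_0$.

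The hypothesis on $v$ and (2) give $v^\top X_j=v^\top A^j$ for $j\le N$, so $\|v^\top Y_0\|\ge\kappa$. By the Cauchy–Schwarz inequality,
$$\|v^\top Z_0\|\ge\beta\kappa-\sqrt{1-\beta^2}\,\|Y\|_{\ell_2}.\tag{12}$$

In Case (a) we have $\beta=1$. Thus $Z_0\ne0$ while $A^kZ_0\to0$, which proves the claim. In Case (b),
$$\|v^\top Z_0\|\le\omega\|\Sigma^{1/2}Z_0\|_F=\omega\|Z\|_{\ell_2}.$$
Combining this with (11) and (12) gives (10). ∎

*Proof of Theorem 1.* Use the problem (8). Assumptions B1 and B2 follow from (9). Assumption B3 follows from $L=\sqrt n+\lambda$ and $m>(1-\alpha)n$. The plant is controllable, because the actuated node $n$ drives the chain $1,\dots,N$.

For $t>0$, the matrix $A_c$ has rank at most $N$ and the $N$ distinct nonzero eigenvalues $t\rho i/N$. It is therefore diagonalizable, so $\Phi^*$ has only simple poles.

Multiplying (2) by $I-BB^\top$ shows that every achievable response satisfies
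$$\Phi_x=z^{-1}A_c\Phi_x+z^{-1}(I-BB^\top)+BB^\top\Phi_x.$$
Since $\sqrt n\le M_0J^*$, it follows that
$$(1-\rho)\|\Phi_x\|_{\mathcal H_2}\le\sqrt n+J(\Phi)\le(1+M_0)J(\Phi).\tag{13}$$

We apply Lemma 1 with $v=e_N$. For $k<N$, the row $v^\top A^k$ is supported on the nodes $N-k,\dots,N$, so $v^\top A^kB=0$.

At $t=0$ we have $v^\top A^k=\rho^ke_{N-k}^\top$ for $k\le N$, where $e_0=e_n$. Hence $\kappa=\rho^N$. Moreover,
$$A^n=\gamma g_0I,\qquad g_0=a^m\rho^N=(a/\rho)^{\alpha n-N}>1.$$
If $\gamma g_0<1$, then $\Sigma$ is diagonal and $\omega^{-2}=\sum_k\|A^ke_N\|^2$. The eigenvalues and $\kappa$ are continuous in $t$, and so is $\omega$ for stable $A$. None of them depends on $\mathcal P$.

*Case (a).* Take $\gamma=1$. For small $t>0$, we have $\kappa>0$ and all eigenvalues lie outside the closed unit disk. Lemma 1(a) then excludes every feasible point.

*Case (b).* Take $\gamma=0$. Then $A$ is triangular in the node order $n,1,\dots,n-1$, with eigenvalues in $[0,\rho]$. At $t=0$ we have $\|A^{m-1}e_N\|=a^{m-1}$, so $\kappa/\omega\ge g_0/a$. For small $t>0$, (10) with $\mathcal P_2=\emptyset$ gives
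$$\|\Phi_x\|_{\mathcal H_2}\ge \frac{g_0}{2a\sqrt n}.$$
The claim follows from (13) and $J^*\le(1+\lambda)\sqrt n$.

*Case (c).* Take $\gamma=g/g_0$ with $0<g<1$, and let $\mathcal P_2=\mathcal P\cap\sigma$. For stable $A$ we have $\beta\ge|\det A|$. The right side of (10) increases with $\beta$, so $\beta$ may be replaced there by $|\det A|$. At $t=0$, we have $|\det A|=g$ and $\omega^{-2}\ge\sum_jg^{2j}$. The bound is then at least
$$\frac{g\rho^N}{2\sqrt{n(1-g^2)}},$$
which tends to infinity as $g\to1$. Choose $g$ close to one, then $t>0$ small, and apply (13). ∎

### B. Proof of the Bode Integral Certificate

For a square integrable matrix function $F$ on $\mathbb T_r$, let $F_-$ be the part of its Laurent series with negative powers of $z$. It is analytic for $|z|>r$. Let
$$\|F\|_r=\sup_{\|x\|=1}\big\langle\|Fx\|^2\big\rangle_r^{1/2}.$$
The following facts come from Parseval's identity and from comparing coefficients, respectively.

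*Fact 1.* The coefficient of $z^{-k}$ in $F$ has norm at most $r^k\|F\|_r$. For $r'\ge r$, $\|F_-\|_{r'}\le\|F\|_r$. For $r<1$, $\|F_-\|_{\mathcal H_\infty}\le\|F\|_r/(1-r)$.

*Fact 2.* If $F=[F_x;F_u]$ and $(\mathcal ZF)_-=0$, then $\mathcal ZF_-$ is constant and equals the coefficient of $z^{-1}$ in $F_x$.

The next lemma turns an approximate input response into an exactly achievable one without adding poles. It constrains only the negative part of the error $e$. The freedom in the remaining part is what will replace the peak open-loop gain by its geometric mean.

**Lemma 2.** *Let $0<r<1$ with $\sigma\cap\mathbb T_r=\emptyset$. Let $\Phi^\circ$ be achievable, let $U$ be rational and strictly proper, and suppose all poles of both lie in $|z|<r$. Let $e$ be real and continuous on $\mathbb T_r$, with*
$$e_-=\Phi_u^\circ-U,\qquad \|We\|_r\le\eta\le1/2.$$
*Then there is an achievable $\Phi$ such that $\Phi_u$ is $U$ times a constant matrix, and*
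$$\|\Phi-\Phi^\circ\|_{\mathcal H_\infty}\le2\eta\Big(\|\Phi^\circ\|_{\mathcal H_\infty}+\frac1{1-r}\Big).$$
*For $\Phi^\circ=\Phi^*$ satisfying B2 and $r>\rho$, the right side is at most $4M\eta/(1-r)$.*

*Proof of Lemma 2.* Let $E=(We)_-$. Since $\mathcal ZW=0$, Fact 2 shows that $E_0=\mathcal ZE$ is a constant real matrix. By Fact 1, $\|E_0\|\le\eta$ and $\|E\|_{\mathcal H_\infty}\le\eta/(1-r)$. Set
$$\Phi=(\Phi^\circ-E)(I-E_0)^{-1}.$$
This function is real, analytic for $|z|>r$, and zero at infinity, and $\mathcal Z\Phi=I$. Its input part $U(I-E_0)^{-1}$ is rational, so its state part is rational too. The bound follows from
$$\Phi-\Phi^\circ=(\Phi^\circ E_0-E)(I-E_0)^{-1},$$
and the last statement follows from (4). ∎

**Corollary 1.** *Let $\Phi$ be achievable. Suppose that $f\Phi_u$ is a polynomial matrix for some real polynomial $f$ of degree at most $N$ with all roots in $\mathbb D$. Then $J_N\le J(\Phi)$.*

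*Proof of Corollary 1.* Choose $r<1$ with $\sigma\cap\mathbb T_r=\emptyset$ so that the poles of $\Phi$ and the roots of $f$ lie in $|z|<r$. For small real $t\neq0$, the roots of $f+t$ are simple and lie in $|z|<r$. Apply Lemma 2 with $\Phi^\circ=\Phi$, $U=f\Phi_u/(f+t)$, and $e=\Phi_u-U$. Then let $t\to0$ and use (3). ∎

Suppose that $\sigma\cap\mathbb T_r=\emptyset$. The function $\log\|W(re^{i\theta})\|$ is then continuous, even, and nonnegative. By the Weierstrass theorem, there is a real cosine polynomial
$$\varphi(\theta)=\varphi_0+2\sum\nolimits_{k=1}^K\varphi_k\cos k\theta$$
such that
$$\log\|W(re^{i\theta})\|\le\varphi(\theta),\qquad\varphi_0\le\mathcal B(r)+\log2.\tag{14}$$
The key technical result uses $\varphi$ to place the poles.

**Lemma 3.** *Suppose B2 holds. Let $\rho<s<r<1$ with $\sigma\cap\mathbb T_r=\emptyset$, and set*
$$\delta=e^{\mathcal B(r)}(s/r)^N,\qquad\varepsilon=\frac{96M^2\delta}{(s-\rho)(1-r)}.$$
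*If $\varepsilon\le1$, then $J_N\le J^*+L\varepsilon$.*

*Proof of Lemma 3.* Define the real function
$$\Psi(z)=\frac13\Big(\frac zs\Big)^N\exp\left(2\sum_{k=1}^K\varphi_k\frac{(z/s)^k-(s/z)^k}{(r/s)^k-(s/r)^k}\right),$$
which is analytic for $z\ne0$. On $\mathbb T_s$ the exponent is purely imaginary, so $|\Psi|=1/3$. On $\mathbb T_r$ its real part is $\varphi-\varphi_0$, so (14) gives $|\Psi|\ge\|W\|/(6\delta)\ge2$. Consequently,
$$|1-\Psi|\ge\frac{\|W\|}{12\delta}\quad\text{on }\mathbb T_r.\tag{15}$$

The winding number of $1-\Psi$ is zero on $\mathbb T_s$. On $\mathbb T_r$ it equals that of $\Psi$, which is $N$. Thus $1-\Psi$ has exactly $N$ zeros in $s<|z|<r$, counted with multiplicity and closed under conjugation. These will be the poles.

On $\mathbb T_s$ we have $|(1-\Psi)^{-1}-1|\le1/2$. Consider the map $g\mapsto(g/(1-\Psi))_-$ on square integrable functions on $\mathbb T_s$ with only negative powers. It differs from the identity by an operator of norm at most $1/2$, and it preserves real functions. Applying its Neumann series inverse entrywise gives a real $g=g_-$ with
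$$\big(g/(1-\Psi)\big)_-=\Phi_u^*\ \text{ on }\mathbb T_s,\qquad\|g\|_s\le2\|\Phi_u^*\|_s\le\frac{2M}{s-\rho}.$$

The function $e=g/(1-\Psi)$ is meromorphic for $|z|>s$. Let $-U$ be the sum of its principal parts in $s<|z|<r$. Then $U$ has a real common denominator of degree $N$ with roots in this annulus.

The function $e+U$ is analytic in $s<|z|\le r$ and attains its values on $\mathbb T_s$ in the mean square sense. It therefore has the same Laurent coefficients on both circles. On $\mathbb T_s$ we have $U_-=0$, so $(e+U)_-=\Phi_u^*$. On $\mathbb T_r$ we have $U_-=U$. Hence $e_-=\Phi_u^*-U$ on $\mathbb T_r$.

By (15) and Fact 1,
$$\|We\|_r\le12\delta\|g\|_r\le\frac{24M\delta}{s-\rho}=:\eta.$$
Since $4M\eta/(1-r)=\varepsilon\le1$, we have $\eta\le1/2$. Lemma 2, Corollary 1, and (3) complete the proof. ∎

*Proof of Theorem 2.* Let $\chi(z)=\det(zI-A)$. As $\chi W$ is a polynomial matrix, $\log\|\chi W\|$ is subharmonic, and its circular means are nondecreasing in the radius. By Jensen's formula,
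$$\langle\log|\chi|\rangle_1-\langle\log|\chi|\rangle_r\le n\log(1/r)$$
for $r<1$. Hence $e^{\mathcal B(r)}\le e^{\mathcal B}r^{-n}$.

Let $\tau=(1-\rho)/(3(n+N))$ and $s=\rho(1+\tau)$. Choose $r\in[1-2\tau,1-\tau]$ with $\sigma\cap\mathbb T_r=\emptyset$. Then $\rho<s<r<1$, and
$$(1+\tau)^N\le e^{1/3},\qquad r^{n+N}\ge\tfrac13,\qquad(s-\rho)(1-r)\ge\rho\tau^2.$$
Thus $\delta\le3e^{1/3}e^{\mathcal B}\rho^N$ in Lemma 3. Since $96\cdot3e^{1/3}\cdot9<4000$, we obtain $\varepsilon\le\varepsilon_N$. ∎

### C. Proof of the Sharp Pole Count

The proof distinguishes plants by the number $m$ of state directions that the input reaches easily. If $m$ is small, the Bode integral is small. If $m$ is large, those directions can be cancelled, leaving about $n-m$ poles. The first alternative needs the following estimate.

**Lemma 4.** *If $\|A\|\le a$ and $k\ge1$, there is a constant $c(a,k)$ such that*
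$$\big\langle\log^+\|(zI-A)^{-1}\|\big\rangle_1\le\frac1k\sum_{i=1}^n\log^+s_i(A^k)+\frac32\log(n+1)+c(a,k).$$

*Proof of Lemma 4.* Let $H=A^k$, and let $\zeta\in\mathbb T_1$ not be an eigenvalue of $H$. We first bound the $k$ largest singular values of $(\zeta I-H)^{-1}$. Using the functional calculus for the maximum, set
$$\Gamma=\sqrt{1+1/n}\,\max\{I,(H^\top H)^{1/2}\},$$
$$H_0=H\Gamma^{-1},\qquad Y=\zeta\Gamma^{-1},\qquad\Delta=(I-\Gamma^{-2})^{1/2}.$$
Let $\dagger$ denote the conjugate transpose. Both $H_0$ and $Y$ have norm at most $(1+1/n)^{-1/2}$. Therefore $\|\Delta^{-1}\|\le\sqrt{n+1}$ and $\|(I-Y^\dagger H_0)^{-1}\|\le n+1$.

Since $Y$, $Y^\dagger$, and $\Delta$ commute, expanding gives the classical identity for matrix Möbius maps:
$$(I-Y^\dagger H_0)^\dagger\Delta^{-2}(I-Y^\dagger H_0)-(Y-H_0)^\dagger\Delta^{-2}(Y-H_0)=I-H_0^\dagger H_0\succeq0.$$
Hence $\Theta=\Delta^{-1}(Y-H_0)(I-Y^\dagger H_0)^{-1}\Delta$ is a contraction, and every singular value of $\Theta^{-1}$ is at least one. Also,
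$$(\zeta I-H)^{-1}=\Gamma^{-1}(I-Y^\dagger H_0)^{-1}\Delta\,\Theta^{-1}\Delta^{-1}.$$
It follows that
$$\sum_{j=1}^k\log^+s_j\big((\zeta I-H)^{-1}\big)\le\frac{3k}2\log(n+1)-\log|\det\Theta|.\tag{16}$$

Furthermore,
$$-\log|\det\Theta|=\log\det\Gamma+\log|\det(I-\bar\zeta\,\Gamma^{-1}H_0)|-\log|\det(\zeta I-H)|.$$
By Jensen's formula, the second term has mean zero over $\zeta\in\mathbb T_1$, and $\log|\det(\zeta I-H)|$ has nonnegative mean. Thus
$$\big\langle-\log|\det\Theta|\big\rangle_1\le\sum\nolimits_i\log^+s_i(H)+\tfrac12.\tag{17}$$

Next we return to $A$. Let $z_1,\dots,z_k$ be the $k$th roots of $\zeta$, ordered so that $d_j=1/\|(z_jI-A)^{-1}\|$ is nondecreasing. Choose unit vectors $x_j$ with $\|(z_jI-A)x_j\|=d_j$. The polynomials
$$\ell_j(z)=\frac1k\sum\nolimits_{l=0}^{k-1}(z/z_j)^l$$
satisfy $\ell_j(z_i)=\delta_{ij}$, the Kronecker delta. Let $c_0=ka^k$. Factoring $A-z_iI$ out of $A^l-z_i^lI$ gives
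$$\|(\zeta I-H)x_i\|\le c_0d_i,\qquad\|\ell_j(A)x_i-\delta_{ij}x_i\|\le c_0d_i.$$
In addition, $\|\ell_j(A)\|\le c_0$.

Suppose that $d_j\le1/(2kc_0)$. Let $x=\sum_{i\le j}\xi_ix_i$ with $\max_i|\xi_i|=|\xi_l|=1$. Then
$$c_0\|x\|\ge\|\ell_l(A)x\|\ge\tfrac12,\qquad\|(\zeta I-H)x\|\le kc_0d_j\le2kc_0^2d_j\|x\|.$$
So $x_1,\dots,x_j$ are independent, and the min-max principle gives $s_j((\zeta I-H)^{-1})\ge1/(2kc_0^2d_j)$. Therefore
$$\log^+(1/d_j)\le\log^+s_j\big((\zeta I-H)^{-1}\big)+\log(2kc_0^2).$$
This inequality also holds, trivially, if $d_j>1/(2kc_0)$.

Sum it over $j$ and average over $\zeta$. The left side becomes $k\langle\log^+\|(zI-A)^{-1}\|\rangle_1$, and (16) and (17) bound the right side. ∎

*Proof of Theorem 3.* The lower bound, including its version for stable plants with the plant poles not counted, follows from Theorem 1(c) with $R=3$. It remains to prove the upper bound for all plants with all poles counted. Below, $c$ denotes constants depending only on $(a,\rho,M)$.

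Let $k$ be the least positive integer with $M\rho^k\le1/2$, and let $\mathcal R=[A^{k-1}B\ \cdots\ AB\ \ B]$. By (2),
$$X_k^*=A^k+\mathcal R\,\mathcal U,\qquad\mathcal U=[U_0^*;\dots;U_{k-1}^*],\qquad\|\mathcal U\|\le\frac M{1-\rho}.$$
Let $\mathcal S$ be the span of the left singular vectors of $\mathcal R$ with singular values above $\tau=(1-\rho)/(2M)$. Let $m=\dim\mathcal S$.

*Case 1: $m\le(1-\alpha)n$.* Every unit vector $v\perp\mathcal S$ satisfies
$$\|v^\top A^k\|\le\tfrac12+\tau\|\mathcal U\|\le1.$$
Thus at most $m$ singular values of $A^k$ exceed one, and each is at most $a^k$. Lemma 4 and $\|B\|\le1$ give
$$e^{\mathcal B}\le c\,n^{3/2}a^m\le c\,n^{3/2}\rho^{-\alpha n},$$
where we used $a^{1-\alpha}=\rho^{-\alpha}$. For $N=\lceil\alpha n\rceil+T$, it follows that $\varepsilon_N\le c\,n^{7/2}(1+T)^2\rho^T$. Some $T\le c\log(2n/\epsilon)$ therefore gives $M\varepsilon_N\le\epsilon$. Theorem 2 and B3 prove the claim in this case.

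*Case 2: $m>(1-\alpha)n$.* Let $Q$ and $K$ be the Riccati solution and optimal gain of the LQR problem for $(A,B)$ with identity weights. Using $\Phi^*$ as a competitor shows that $I\preceq Q\preceq\mu I$, where $\mu=M^2/(1-\rho^2)$. The equation
$$Q=I+K^\top K+(A+BK)^\top Q(A+BK)$$
gives $\|K\|\le\sqrt\mu$. It also shows that $A+BK$ has norm at most $\nu=(1-1/\mu)^{1/2}<1$ for the inner product defined by $Q$.

Let $\Pi$ be the $Q$-orthogonal projection with kernel $\mathcal S$, and let $F=\Pi(A+BK)$. Then
$$\operatorname{rank}F\le n-m,\qquad\|F^j\|\le\sqrt\mu\,\nu^j.$$
The matrix $F-(A+BK)$ has columns in $\mathcal S$ and norm at most $2\sqrt\mu$. It is therefore $\mathcal R$ times a matrix of norm at most $2\sqrt\mu/\tau$. Absorbing $K$ into the term with $j=0$, we obtain real matrices $\Lambda_j$ such that
$$F=A+\sum\nolimits_{j=0}^{k-1}A^jB\Lambda_j,\qquad\|\Lambda_j\|\le c.$$

Define the polynomial matrix $\Xi=[\Xi_x;\Xi_u]$ by
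$$\Xi_x=I+\sum_{j=1}^{k-1}\sum_{i=0}^{j-1}z^{j-1-i}A^iB\Lambda_j,\qquad\Xi_u=\sum_{j=0}^{k-1}z^j\Lambda_j.$$
Telescoping gives $\mathcal Z\Xi=zI-F$. Moreover, $\deg\Xi<k$ and $\|\Xi\|\le c$ on $\mathbb T_1$. For $T\ge k$, set
$$\Phi=\sum\nolimits_{j<T}\Phi_j^*z^{-j-1}+z^{-T}\,\Xi(z)(zI-F)^{-1}X_T^*.$$
This response is stable and strictly proper, and it is achievable by (6). By B2, $\|\Phi-\Phi^*\|_{\mathcal H_\infty}\le c\rho^T$.

A common denominator of $\Phi$ is $z^T$ times the minimal polynomial of $F$. That minimal polynomial has degree at most $\operatorname{rank}F+1\le\alpha n+1$. By Corollary 1, (3), and B3, some $T\le c\log(2/\epsilon)$ gives relative error at most $\epsilon$ with at most $\alpha n+1+T$ poles. ∎

### D. Proofs for Prescribed Pole Selections

*Proof of Theorem 4.* Here $c$ denotes constants depending only on $\rho$ and $M$. Let $s=(1+3\rho)/4$, and choose $r\in[(1+\rho)/2,(3+\rho)/4]$ with $\sigma\cap\mathbb T_r=\emptyset$. The SLS constraint gives
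$$W\,(I+\Phi_u^*B)=[\,\Phi_x^*B;\ I+\Phi_u^*B\,].$$
On $\mathbb T_r$ the right side has norm at most $\mu=1+M/(r-\rho)$. Hence
$$\|W\|\le\frac{\mu^p}{|\det(I+\Phi_u^*B)|}.$$
This determinant is analytic for $|z|\ge r$ and equals one at infinity, so the logarithm of its modulus has nonnegative mean on $\mathbb T_r$. Thus $\mathcal B(r)\le cp$.

With $\varphi$ as in (14), let
$$\Omega(z)=\exp\Big(\varphi_0+2\sum\nolimits_{k=1}^K\varphi_k(z/r)^k\Big).$$
Then $|\Omega|\ge\|W\|\ge1$ on $\mathbb T_r$, and Harnack's inequality gives $|\Omega|\le e^{cp}$ on $\mathbb T_s$.

Let $\mathcal P_0=\{q\in\mathcal P:|q|\le s\}$. If $D(\mathcal P)\le s/2$, the closed disks of radius $D(\mathcal P)$ centered on $\mathcal P_0$ cover $|z|\le s/2$. Comparing areas gives $|\mathcal P_0|\ge s^2/(4D(\mathcal P)^2)$. Define
$$b(z)=\prod_{q\in\mathcal P_0}\frac{r(z-q)}{r^2-\bar qz}.$$
Each factor has modulus one on $\mathbb T_r$, and modulus at most $2rs/(r^2+s^2)\le e^{-1/c}$ on $\mathbb T_s$.

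In the annulus $\rho<|z|\le r$, split $b\Omega\Phi_u^*=g+h$, where $g$ is the negative part and $h$ is analytic for $|z|\le r$. Let
$$e=\frac g{b\Omega}=\Phi_u^*-\frac h{b\Omega}.$$
On $\mathbb T_r$ we have $e_-=\Phi_u^*-U$, where $U$ is the sum of the principal parts of $h/(b\Omega)$. The poles of $U$ are simple and lie in $\mathcal P_0$. By Fact 1 and (4),
$$\|We\|_r\le\|g\|_r\le\|b\Omega\Phi_u^*\|_s\le\exp\Big(cp-\frac1{cD(\mathcal P)^2}\Big).$$

For sufficiently small $c_1$, the negative term in the exponent dominates $cp$. Since $p\ge1$, it also absorbs the constant factors arising from Lemma 2, (3), and B3. This proves the first claim.

For the converse, take $N=\lceil\alpha n\rceil-1\ge9$ in Theorem 1. Let $\mathcal P=d(\mathbb Z+i\mathbb Z)\cap\mathbb D$ with $d=3/\sqrt N$. Then $|\mathcal P|\le(2/d+1)^2\le N$. Rounding coordinates toward zero shows that $D(\mathcal P)\le\sqrt2\,d$. Since $p\le n$, this is at most $c_3/\sqrt p$. ∎

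*Proof of Proposition 1.* Let $g=(b\Phi^*)_-$ in the annulus $\rho<|z|\le1$. Since $\mathcal Z(b\Phi^*)=bI$ has no negative part, Fact 2 gives $\mathcal Zg=-V$ for a constant real $V$. Fact 1 on the circle of radius $(1+\rho)/2$, together with (4), bounds $\|V\|$ and $\|g\|_{\mathcal H_\infty}$ by $c'(\rho,M)\beta$.

Let $\hat\Phi=\Phi^*-g/b$, so that $\mathcal Z\hat\Phi=I+V/b$. This function is analytic for $|z|\ge1$ and vanishes at infinity. It also equals $(b\Phi^*-g)/b$, which in $\mathbb D$ has at most simple poles, all in $\mathcal P$. Hence it has the stated form.

Finally, $|1/b|\le1$ for $|z|\ge1$. If $\|V\|\le1/2$, then $(I+V/b)^{-1}$ is therefore stable with norm at most two. The remaining bound follows from
$$\hat\Phi(I+V/b)^{-1}-\Phi^*=-b^{-1}(g+\Phi^*V)(I+V/b)^{-1}.$$
∎

## VII. Conclusion

Under Assumptions B1–B3 with $M\ge M_0$, imposing the SLS constraint exactly costs $\alpha n$ poles in the worst case, up to a logarithmic term. No pole selection or prior knowledge lowers the leading term. For an individual plant, the cost is bounded through the Bode integral of its open-loop gain, and it is at most proportional to the number of inputs. With a slack variable, the number of poles is independent of dimension.

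These results concern a fixed decay rate $\rho$, so they are compatible with the advantage of SPA reported in [2] for a small plant with slow dynamics. Open questions include the exact size of the logarithmic term in Theorem 3 and the corresponding pole count for output feedback.
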